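\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\ftm}{\mathsf{ftm}}
\newcommand{\cost}{\mathsf{cost}}

\title{Local Search When Clients Need Several Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the fault-tolerant $k$-median problem we open $k$ facilities in a
metric space, and each client $j$ pays its distances to the $r_j$ nearest ones.
When every $r_j$ is $1$, a solution that no swap improves is a
$5$-approximation. Gupta and Tangwongsan proved this with test swaps that do
not depend on the clients. We ask whether such swaps can protect a client's $r$
nearest facilities for all $r$ at once.

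\medskip\noindent They cannot, but they fail only narrowly: the locality gap is
$\Theta(\sqrt{\log k/\log\log k})$. In terms of the number $L$ of distinct
requirements it is $\Theta(\sqrt L)$. The gap remains unbounded on trees, even
if $k^{o(1)}$ facilities may be swapped at a time. We also show that a small
change repairs the algorithm. If the search counts each client's farthest
connection at two thirds of its length, then every single-swap local optimum is
a $60$-approximation for the original objective. The previous constant for this
problem was $93$, and was obtained by LP rounding.
\end{abstract}

\section{Introduction}

Swapping an open facility for a closed one, for as long as this lowers the
cost, is perhaps the simplest good algorithm for $k$-median. Arya et
al.~\cite{AGKMMP} showed that its \emph{locality gap}, the worst ratio between
a local and a global optimum, is $5$, and that it falls to $3+2/t$ when $t$
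facilities may be swapped together. Gupta and Tangwongsan~\cite{GT} reproved
these bounds by sending each optimal facility to its nearest locally optimal
one. Their test swaps are chosen without looking at the clients, and so their
inequality holds at every point of the metric space separately.

That inequality concerns the facility nearest to the point. It is natural to
ask about the second nearest, and the $r$-th. Let $\cost_r(j,F)$ be the sum of
the distances from $j$ to the $r$ closest members of $F$. In the
\emph{fault-tolerant $k$-median} problem, each client $j$ has a requirement
$r_j\in\{1,\dots,k\}$, and we choose a set $F$ of $k$ candidate facilities to
minimize
\[ \ftm(F)=\sum_j\cost_{r_j}(j,F). \]
We write $L$ for the number of distinct requirements and $R\le k$ for the
largest one. As far as we know, the locality gap of this problem has not been
studied, even for requirements in $\{1,2\}$. Our results are as follows.

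\begin{itemize}
\item For single swaps, and for $t$-swaps with any fixed $t$, the locality gap is
\[ \Theta\Bigl(\min\Bigl\{\sqrt L,\ \sqrt{\log R/\log\log R}\Bigr\}\Bigr). \]
As a function of $k$ it is $\Theta(\sqrt{\log k/\log\log k})$. The lower bound
holds on tree metrics. It tends to infinity for every $t=k^{o(1)}$, although we
do not determine the exact order when $t$ grows. For few requirements we give
the explicit bound $2L+2+\sqrt{4L+1}$, which is $9$ when $L=2$.

\item Suppose that the single-swap search minimizes
\[ \Psi(F)=\sum_j\bigl(\cost_{r_j}(j,F)+\tfrac12\cost_{r_j-1}(j,F)\bigr) \]
instead. Then every local optimum is a $60$-approximation for $\ftm$. The best
ratio we know of in the literature for arbitrary requirements is
$93$~\cite{HHLLS}, and we know of no earlier constant-factor algorithm that
avoids linear programming.

\item If distances are raised to a fixed power $p$, the gap is bounded for
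$p<1$ and is $k^{\Omega(1)}$ for $p>1$. So the $\Theta(p)$ bound of~\cite{GT}
for $\ell_p$-norms has no fault-tolerant analogue, and $k$-median lies exactly
at the threshold.
\end{itemize}

\paragraph{Technical Ideas.}
The nearest-facility map of~\cite{GT} may send all $r$ optimal facilities of a
client to the same place. We replace it by a greedy matching between the two
solutions, which takes short pairs first. This matching just breaks even.
Consider a client whose optimal cost is zero, and one of its current
facilities, at distance $a$. That facility may be matched to an optimal
facility at distance $2a$ from the client, so the client loses $a$. In return,
one of the client's own optimal facilities is opened by another swap, and the
client gains $a$.

To obtain a margin we weight the swaps: an optimal facility that has been
outbid gets a larger weight when it is finally matched. A margin of $\delta$
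can be bought by raising the weight by $\delta$ for each requirement. The main
step is to buy it for $\delta^2$, by letting a $\delta$ fraction of the
facility bid early at a discount. This produces the square root, and a recursive
tree shows that it cannot be avoided. With the objective $\Psi$, the extra term
supplies a margin unless the client is short of exactly one facility, and that
case needs only bounded weights.

\subsection{A Note on the Running Time}

Each upper bound gives swaps of total weight $W$ whose weighted changes in the
objective sum to at most $c_1\ftm(F^*)-c_2\ftm(F)$, for any solutions $F$ and
$F^*$. If $\ftm(F)$ exceeds $(1+\varepsilon)c_1/c_2$ times the optimum, where
$\varepsilon\le1$, then some swap gains $\Omega(\varepsilon c_2/W)\ftm(F)$.
Here $W/c_2$ is polynomial in $k$, and $\ftm\le\Psi\le\frac32\ftm$. As
in~\cite{AGKMMP}, accepting only such swaps gives polynomial running time at
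the price of a factor $1+\varepsilon$. Our inequalities hold client by client,
so clients may also carry weights.

\subsection{Other Related Work}

\textbf{Fault Tolerance.} Swamy and Shmoys~\cite{SS} gave a $4$-approximation
for equal requirements, which we do not improve. For arbitrary requirements,
Anthony et al.~\cite{AGGN} obtained a logarithmic factor, and Hajiaghayi et
al.~\cite{HHLLS} obtained $93$ by rounding the natural LP. Byrka et
al.~\cite{BSS} extended that bound to metric OWA $k$-median, where a client
pays a non-negative combination of the functions $\cost_r$. Our factor of $60$
applies there too. Deng~\cite{Deng} treats matroid and knapsack constraints.

\textbf{Non-Oblivious Local Search.} The idea of searching with a modified
objective was developed by Khanna et al.~\cite{KMSV}. The closest use of it to
ours is by Cohen-Addad et al.~\cite{CGHOS}, who reach $2.836+\varepsilon$ for
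$k$-median by adding a term for the second nearest facility. Their objective
looks one rank past the requirement, and ours looks one rank before it. Other
methods now give better ratios for $k$-median itself; see, e.g.,~\cite{Buhai,OAI}.

\textbf{Matchings.} Our greedy matchings are stable matchings in the sense of
Gale and Shapley~\cite{GS}, and the fractional version resembles a stable
allocation~\cite{BB}. We use no results about either.

\subsection{Organization of the Paper}

Section~\ref{sec:first} introduces the weighted matching and proves the bound
that is linear in $L$. Section~\ref{sec:tight} proves the square-root bounds
and gives the matching example. Section~\ref{sec:repair} analyzes $\Psi$, and
Section~\ref{sec:powers} treats other powers of the distance.

\section{A First Analysis of Fault-Tolerant Local Search}
\label{sec:first}

Let $F$ be the current solution and $F^*$ an optimal one, with $|F|=|F^*|=k$.
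Distinct facilities may be at distance zero. For a point $y$, let
$d_1(y)\le\dots\le d_k(y)$ be its distances to $F$, and put $d_0(y)=0$ and
$d_{k+1}(y)=\infty$. Each $x\in F^*$ \emph{ranks} $F$ by distance from $x$.
Ties are broken arbitrarily, except that $x$ ranks itself first if $x\in F$.

The \emph{swap} $(f,x)\in F\times F^*$ leads to the solution $F-f+x$. We use it
only if $x\notin F$ or $x=f$; in the second case it changes nothing.

\subsection{The Effect of One Swap}

The following notation is used whenever a client $j$ is fixed. Let $r=r_j$. Let
$T\subseteq F$ and $S\subseteq F^*$ be the sets of $r$ facilities serving $j$,
and let $A_j$ and $O_j$ be the corresponding costs. Put
\[ a_f=d(j,f),\quad o_x=d(j,x),\quad
a^-=d_{r-1}(j),\quad a=d_r(j),\quad a^+=d_{r+1}(j). \]
Let $\Delta$ be the change in $\cost_r(j,\cdot)$ caused by a swap.

\begin{fact}\label{fact:swap}
Consider a swap $(f,x)$. If $f\in T$, then $\Delta\le o_x-a_f\le d(f,x)$ and
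$\Delta\le a^+-a_f$. If $f\notin T$, then $\Delta\le\min(0,o_x-a)$.
\end{fact}

Indeed, in the first case $j$ can replace $f$ by $x$, or by its nearest
facility in $F\setminus T$. In the second it can keep $T$, or replace the
farthest member of $T$ by $x$.

Call the swap \emph{inner} if $f\in T$ and $x\in S$, \emph{harmful} if $f\in T$
and $x\notin S$, and \emph{helpful} if $f\notin T$ and $x\in S$. All other
swaps have $\Delta\le0$. We also need the projection lemma of~\cite{GT}, in the
following form.

\begin{lemma}\label{lem:proj}
If $x$ ranks some $g\notin T$ before $f\in T$, then $a^+\le a_f+2o_x$. In
particular, if the first $r$ facilities in the ranking of $x$ do not form $T$,
then $a^+\le a+2o_x$.
\end{lemma}
\begin{proof}
We have $a^+\le d(j,g)\le o_x+d(x,g)\le o_x+d(x,f)\le 2o_x+a_f$.
\end{proof}

\subsection{A Set of Test Swaps}
\label{sec:matching}

Let $\beta=(1+\sqrt{4L+1})/2$ and $\kappa=\beta^2=\beta+L$. Define $w(x,f)$ to
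be $\beta$ plus the number of distinct requirements that are smaller than the
position of $f$ in the ranking of $x$. Thus $\beta\le w(x,f)\le\kappa$.

Each pair $(x,f)\in F^*\times F$ has an \emph{ordinary event} at time
$w(x,f)d(x,f)$. We process the events in order of time. If $x$ and $f$ are both
unmatched at their event, we match them and give the swap $(f,x)$ the weight
$w(x,f)$. The result is a perfect matching. The \emph{price} $\tau_f$ is the
time at which $f$ is matched.

Here and in later sections, events that pair a member of $F\cap F^*$ with
itself are processed first. Simultaneous ordinary events of the same $x$ follow
its ranking. The first rule ensures that all our swaps are of the permitted
kind.

\paragraph{Intuition for the Weights.}
No client loses more than $\tau_f$ from the weighted swap that closes $f$. If
$x$ finds $f$ already taken, then $\tau_f$ is at most $w(x,f)d(x,f)$. If the
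weight of $x$ rises afterwards, the clients near $x$ gain more from its opening
than they lose from the closing of $f$.

\subsection{Bounding the Cost of a Local Optimum}

\begin{lemma}
For each client $j$, the test swaps satisfy
$\sum w\Delta\le(2\kappa+1)O_j-A_j$.
\end{lemma}
\begin{proof}
An inner swap $(f,x)$ contributes at most $\kappa o_x-a_f$. Since $|S|=|T|$,
the harmful and helpful swaps are equal in number, and we pair them
arbitrarily. Suppose the harmful swap closing $f$ is paired with the helpful
swap $(g,x)$ of weight $w$. Write $o=o_x$ and $z=a-a_f\ge0$. It suffices to
bound their joint contribution by $(2\kappa+1)o-a_f$. By Fact~\ref{fact:swap},
it is at most
\[ \min\{\tau_f,\ \kappa(a^+-a_f)\}+w\min(0,o-a). \]
If $x$ ranks $g$ before $f$, Lemma~\ref{lem:proj} bounds this by
$2\kappa o+(o-a_f)$. Otherwise $x$ found $f$ taken, and so
$\tau_f\le w(x,f)(a_f+o)$. If $w(x,f)\le w-1$, the contribution is at most
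$(w-1)(a_f+o)+w(o-a_f)=(2w-1)o-a_f$.

The remaining case is $w(x,f)=w$. Then the first $r$ facilities ranked by $x$
do not form $T$, so $a^+-a_f\le z+2o$. Bound the minimum by the average of its
two terms with coefficients $1-1/w$ and $1/w$. The contribution is at most
\[ (w-1)(a_f+o)+\frac\kappa w(z+2o)+w(o-a_f-z)
=-a_f+\Bigl(\frac\kappa w-w\Bigr)z+\Bigl(2w+\frac{2\kappa}w-1\Bigr)o. \]
Finally, $w^2\ge\kappa$ and $w+\kappa/w\le\kappa+1$.
\end{proof}

At a local optimum no test swap lowers the cost. Summing the lemma over the
clients gives our first theorem.

\begin{theorem}
Every single-swap local optimum $F$ satisfies
$\ftm(F)\le(2L+2+\sqrt{4L+1})\,\ftm(F^*)$.
\end{theorem}

\section{The Order of the Locality Gap}
\label{sec:tight}

We now refine the matching so that the weights rise more slowly and less often.
Fix $\delta\in(0,1/20]$, to be chosen later, and let $s=1/(24\delta)$.

\subsection{A Set of Fractional Test Swaps}

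For $x\in F^*$, let $n_x(y)$ be the number of members of $F^*$ within distance
$y$ of $x$. A \emph{break} of $x$ is a value $b=d_r(x)>0$, where $r$ is one of
the requirements and $d_{r+1}(x)\ge5b/4$. Distinct breaks of $x$ differ by a
factor of at least $5/4$. A break $b$ is \emph{free} if
$n_x(3b)\le s\,n_x(b/10)$. It is \emph{paid} if it is not free and
$n_x(b/10)<4R$. Other breaks are ignored. Let $M$ be the largest number of paid
breaks of any $x$.

\begin{fact}\label{fact:breaks}
We have $M\le L$. If $s>1$, then also $M\le16(1+\log_s4R)$.
\end{fact}
\begin{proof}
The first bound is clear. Let $b_1<b_2<\cdots$ be the paid breaks of $x$. Since
$(5/4)^{16}>30$, we have $n_x(b_{i+16}/10)\ge n_x(3b_i)>s\,n_x(b_i/10)$. All
the numbers $n_x(b_i/10)$ lie in $[1,4R)$.
\end{proof}

We will choose $\delta$ so that $\delta^2M\le1/8$. Define
\[ \rho_x(y)=1+\delta+\delta^2\cdot\#\{\text{paid breaks of $x$ smaller than }y\}
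\ \in\ [1+\delta,\,1.2]. \]
Each $x\in F^*$ starts with one unit of mass, and each $f\in F$ can receive one
unit. The facility $x$ has the following events, each with a reach, a time and
a weight.
\begin{itemize}
\item For each $f\in F$ there is an \emph{ordinary event} of reach $y=d(x,f)$,
time $\rho_x(y)y$ and weight $\rho_x(y)$. Here $x$ sends as much as possible to $f$.
\item For each paid break $b$ there is a \emph{sprint} of reach $b$, time
$(\rho_x(b)-\delta)b$ and weight $\rho_x(b)-\delta$. Here $x$ sends as much as
possible to the facilities within distance $b$, up to a total of $\delta$ times
the mass it holds when the sprint begins.
\item For each free break $b$ there is a \emph{sprint} of reach $b$, time
$(\rho_x(b)-\delta)b$ and weight $\rho_x(b)$. Here $x$ visits the facilities
$f$ within distance $b$ in turn. It sends mass to $f$ until $x$ is empty, or
$f$ is full, or the total that $f$ has ever received from facilities within
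distance $b/2$ of $x$ is at least $2\delta$.
\end{itemize}
We process all events in order of time. Each positive transfer from $x$ to $f$
creates a test swap $(f,x)$. Its mass $\mu$ is the amount sent, and its weight
$w$ is that of the event. After the ordinary event of $(x,f)$, either $x$ is
empty or $f$ is full. Hence in the end every $x$ is empty and every $f$ is
full. Let $\tau_f$ be the time at which $f$ becomes full. Note that all weights
lie in $[1,1.2]$, and that an event of reach $y$ has time in $[y,1.2y]$.

\paragraph{Intuition for the Sprints.}
Either a sprint succeeds, and a $\delta$ fraction of $x$ is matched nearby, or
it shows that the nearby facilities were sold cheaply. In both cases the
clients near $x$ get a margin of order $\delta$. A paid sprint gives a discount
of $\delta$ on a $\delta$ fraction of the mass, so a later rise of $\delta^2$
makes up for it. A free sprint gives no discount, and may therefore hurt other
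clients. The next lemma shows that this damage is small.

\medskip
Call a test swap $(f,x)$ \emph{overpriced} if $w\,d(f,x)>\tau_f$.

\begin{lemma}\label{lem:over}
Every test swap closing $f$ has $w\,d(f,x)\le(1+\delta)\tau_f$. The overpriced
ones have total mass at most $1/12$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_f$. Except in a free sprint, $w\,d(f,x)$ is at most the time
of the event, and hence at most $\tau$. In a free sprint of reach $b$ it
exceeds that time by at most $\delta b\le\delta\tau$. This proves the first
claim. It also shows that each sender $x$ of an overpriced swap has a free
break $b_x\ge d(x,f)$ with $b_x\le\tau<1.2b_x$.

Choose a maximal set $Z$ of these senders with pairwise distances greater than
$\tau/5$. The balls of radius $b_z/10$ around the points $z\in Z$ are disjoint.
For any $z'\in Z$, they all lie within distance $2.1\tau\le3b_{z'}$ of $z'$.
Take the $z'$ that minimizes $n_{z'}(b_{z'}/10)$. Since $b_{z'}$ is free, we
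get $|Z|\le s$.

Now fix $z\in Z$ and consider the senders within distance $\tau/5$ of $z$. Let
$x$ be the last of them to make an overpriced transfer to $f$. The others are
within $0.4\tau\le b_x/2$ of $x$. By the stopping rule, their overpriced
transfers and that of $x$ total at most $2\delta$. Every sender belongs to such
a group, so the overpriced mass is at most $2\delta s=1/12$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $b$ be a break of $x$, and let $\rho=\rho_x(b)$. Suppose that $x$ sends
mass $u>0$ to facilities farther than $b$. Then $x$ holds at least $u$
throughout its events of reach at most $b$, and every $f$ within distance $b$
of $x$ has $\tau_f\le\rho b$. Moreover, the average weight of the mass $u$ is
at least $\rho-\delta^2$.
\end{lemma}
\begin{proof}
The events of $x$ of reach at most $b$ occur by time $\rho b\le1.2b$, and its
other events occur at time $1.25b$ or later. Only the latter can send mass
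farther than $b$. This gives the first claim, and the ordinary events give the
second. It follows that $u$ is exactly the mass sent in events of reach greater
than $b$.

Let $b_1<b_2<\cdots$ be the paid breaks of $x$ above $b$, and let $m_i\le u$ be
the mass held by $x$ when the sprint for $b_i$ begins. The discount in this
sprint lowers $\sum\mu w$ by at most $\delta^2m_i$. On the other hand, all of
the mass $m_{i+1}$ is sent in events of reach greater than $b_i$. So it carries
the increment $\delta^2$ for $b_i$, which is not included in $\rho$. Hence
\[ \sum\mu w\ \ge\ \rho u+\delta^2\sum_{i\ge2}m_i-\delta^2\sum_{i\ge1}m_i
\ \ge\ (\rho-\delta^2)u. \qedhere \]
\end{proof}

\subsection{Bounding the Cost of a Local Optimum}

Fix a client $j$. Our goal is the inequality
\begin{equation}\label{eq:goal}
\sum\mu\,w\,\Delta\ \le\ 5.2\,O_j-\frac\delta5A_j,
\end{equation}
where the sum is over all test swaps. We begin with a rough bound on the losses.

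\begin{lemma}\label{lem:rough}
Let $f\in T$, and let $x\in F^*$ send some mass outside $T$. One of the
following bounds holds for all the test swaps that close $f$:
\[ \text{\rm(i)}\ \ w\Delta\le1.26\min(a_f+o_x,\ a^+-a_f),\qquad
\text{\rm(ii)}\ \ w\Delta\le0.24a_f+2.64o_x. \]
\end{lemma}
\begin{proof}
By Fact~\ref{fact:swap} and Lemma~\ref{lem:over}, these swaps have
$w\Delta\le1.05\tau_f$ and $w\Delta\le1.2(a^+-a_f)$. The ordinary event of
$(x,f)$ occurs by time $1.2(a_f+o_x)$. If $f$ is full after it, we get (i).
Otherwise $x$ is empty after it. Since $x$ sends mass outside $T$ no earlier
than time $a^+-o_x$, we get $a^+-a_f\le0.2a_f+2.2o_x$, and (ii) follows.
\end{proof}

Suppose first that at least $4r$ members of $F^*$ lie within distance $a/4$ of
$j$. They send mass at least $3r$ outside $T$, and these swaps contribute at
most $-3r\cdot\frac34a$. Applying Lemma~\ref{lem:rough} to one of the senders,
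the swaps that close members of $T$ contribute at most $1.575\,ra$. The total
is at most $-ra/2\le-A_j/2$, which implies~\eqref{eq:goal}. \emph{From now on
we assume that fewer than $4r$ members of $F^*$ lie within $a/4$ of $j$.}

All averages below are taken with respect to mass. For $f\in T$, let $v_f$ be
the mass of the harmful swaps closing $f$, and let $\lambda_f$ be their average
value of $w\Delta$. For $x\in S$, let $u_x$ be the mass of the helpful swaps
opening $x$, and let $\omega_x$ be their average weight. Since $|S|=|T|$, the
sums $\sum_fv_f$ and $\sum_xu_x$ have a common value $u$.

Let $I$ be the sum of $\mu a_f$ over the inner swaps $(f,x)$. Split it by the
closed facility as $I=\sum_fI_f$, and by the opened facility as $I=\sum_xJ_x$.
Thus $I_f=(1-v_f)a_f$.

\begin{lemma}\label{lem:pair}
If $v_f>0$ and $u_x>0$, then
\[ \lambda_f\ \le\ \Bigl(\omega_x-\frac\delta5\Bigr)a+4o_x
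+\frac{I_f}{3v_f}+\frac{3J_x}{5u_x}. \]
\end{lemma}
\begin{proof}
Write $o=o_x$. The first term on the right is at least $0.99a$, so we are done
in case (ii) of Lemma~\ref{lem:rough}. In case (i), three situations are easy.
\begin{itemize}
\item If $o\ge a/10$, then $\lambda_f\le1.26(a+o)\le0.99a+4o$.
\item If $v_f\le1/2$, then $I_f/v_f\ge a_f$, and
$\lambda_f\le1.26(a_f+o)\le0.99a+a_f/3+4o$.
\item If $a^+\le3a/2$, then $\lambda_f\le0.63(a^++o)\le0.99a+4o$.
\end{itemize}
So assume that $o<a/10$, $v_f>1/2$ and $a^+>3a/2$. The members of $T$ are
within $1.1a$ of $x$, and the rest of $F$ is farther than $1.4a$. Hence
$b=d_r(x)$ is a break of $x$, with $|b-a|\le o$, and $T$ is the set of
facilities of $F$ within distance $b$ of $x$. Since $o+b/10\le a/4$, our
standing assumption gives $n_x(b/10)<4R$. So $b$ is free or paid, and $x$ has a
sprint for it.

Let $\rho=\rho_x(b)$. Lemma~\ref{lem:tail} gives $\tau_f\le\rho b\le1.2b$ and
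$\rho\le\omega_x+\delta/20$. The overpriced mass at $f$ is at most
$1/12\le v_f/6$, and therefore
\begin{equation}\label{eq:lambda}
\lambda_f\le\tau_f+\delta\tau_f/6\le\tau_f+\delta b/5.
\end{equation}
If $f$ is full when the sprint ends, then $\tau_f\le(\rho-\delta)b$. This gives
$\lambda_f\le(\omega_x-\frac34\delta)a+4o$, as required.

Suppose then that $f$ is not full when the sprint ends. Now~\eqref{eq:lambda}
bounds $\lambda_f$ by
\begin{equation}\label{eq:short}
(\rho+\delta/5)b\ \le\ (\omega_x+\delta/4)a+4o,
\end{equation}
so we need to find a further $0.45\,\delta a$. Consider any $g\in T$ that is
not full when the sprint begins, such as $f$. Since $x$ is not empty, the
ordinary event of $(x,g)$ has not yet been processed. Hence
$\rho\,d(x,g)\ge(\rho-\delta)b$, and
\begin{equation}\label{eq:far}
a_g\ge(1-\delta)b-o\ge3a/4.
\end{equation}

\emph{If $b$ is paid}, the sprint sent its whole allowance, because $f$ still
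has room. This allowance is at least $\delta u_x$. It forms inner swaps with
facilities that satisfy~\eqref{eq:far}. So $J_x\ge\frac34\delta u_xa$, and the
last term in the lemma is at least $0.45\,\delta a$.

\emph{If $b$ is free}, then $f$ received mass at least $2\delta$ from
facilities within $b/2$ of $x$. These facilities are within
$o+b/2\le0.65a\le a_f$ of $j$, so their swaps with $f$ have $\Delta\le0$. Let
$m$ be the harmful part of this mass. In deriving~\eqref{eq:lambda} we charged
it $\tau_f$ per unit, and we may charge it nothing. Thus
\[ \lambda_f\le(1-m/v_f)\rho b+\delta b/5\le(\rho+\delta/5)b-0.9\,ma. \]
The rest of the mass is inner, so $I_f/(3v_f)\ge(2\delta-m)a/4$
by~\eqref{eq:far}. Compared with~\eqref{eq:short}, we have gained at least
$0.9\,ma+(2\delta-m)a/4\ge\delta a/2$.
\end{proof}

Multiply Lemma~\ref{lem:pair} by $v_fu_x/u$ and sum over $f$ and $x$. The
harmful swaps contribute at most
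\[ a\sum_xu_x\omega_x-\frac\delta5ua+4O_j+\frac{14}{15}I, \]
and this is also true if $u=0$. By Fact~\ref{fact:swap}, the inner and helpful
swaps together contribute at most $1.2\,O_j-I-a\sum_xu_x\omega_x$. The total is
at most $5.2\,O_j-I/15-\delta ua/5$. Since $A_j\le I+ua$, this
proves~\eqref{eq:goal}.

A local optimum therefore costs at most $26/\delta$ times the optimum, provided
that $\delta^2M\le1/8$. By Fact~\ref{fact:breaks}, we may take
$\delta=1/(20\sqrt L)$. For $R\ge16$, consider instead
$\delta=c\sqrt{\log\log R/\log R}$ with $c\le1/48$. Then
$\log s=\Omega(\log\log R)$, so $M=O(\log R/\log\log R)$ with a constant that
does not depend on $c$. A small enough absolute constant $c$ is therefore
admissible, and we have the following theorem.

\begin{theorem}\label{thm:upper}
Every single-swap local optimum $F$ satisfies
$\ftm(F)\le520\sqrt L\cdot\ftm(F^*)$. For $R\ge16$, it also satisfies
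$\ftm(F)\le O(\sqrt{\log R/\log\log R})\cdot\ftm(F^*)$.
\end{theorem}

\subsection{An Asymptotically Tight Example}
\label{sec:lower}

The facilities that the test swaps of~\cite{GT} refuse to close are those that
are nearest to several optimal ones. Our example repeats this obstruction at
$L$ scales, with a larger requirement at each scale.

Fix integers $L\ge h\ge2$, and let $t\le h^h$. Put
\[ \sigma=\bigl\lceil\sqrt{2L(2h+3)}\,\bigr\rceil,\qquad q=\sigma+2h+4,\qquad
\theta=2h+2,\qquad \gamma=1+1/\sigma. \]
Let $g_\ell=\gamma^\ell$ and $G_\ell=g_1+\dots+g_\ell$, so that
\begin{equation}\label{eq:G}
G_\ell\le(\sigma+1)g_\ell=(q-\theta-1)g_\ell.
\end{equation}
For a node $u$ of height $\ell$ we also write $g_u=g_\ell$ and $G_u=G_\ell$.

Take a complete $q$-ary tree of height $L$. The edges from a node of height
$\ell$ to its children have length $D^\ell$, where the integer $D$ tends to
infinity while all other parameters stay fixed. Attach $(q-1)^L$ additional
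\emph{spare} points to the root by edges of length $D^{L+1}$. The candidate
facilities are those of the following two solutions.
\begin{itemize}
\item $F^*$ has one facility at each of the $k=q^L$ nodes of height $0$.
\item $F$ has $(q-1)^{\ell-1}$ facilities at each node of height $\ell\ge1$,
and one at each spare point.
\end{itemize}
By induction, a subtree of height $\ell$ contains $q^\ell-(q-1)^\ell$ members
of $F$. (Subtrees never include spare points.) In particular, $|F|=k$.

For $1\le\ell\le L$, each node of height $\ell-1$ has a client with requirement
$q^{\ell-1}$ and weight $g_\ell/D^\ell$. In $F$, this client uses exactly the
facilities in its subtree and at its parent. Each spare point has a client with
requirement $1$ and weight $qg_L/D^{L+1}$. The weights are rational, so they
can be replaced by copies of clients.

\begin{lemma}
For large $D$, every exchange of between $1$ and $t$ facilities increases the
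cost of $F$.
\end{lemma}
\begin{proof}
Fix an exchange. Let $c_u$ be the number of facilities closed at the node $u$,
and let $n_u$ be the net change in the number of open facilities in its
subtree. At the root, this change is the number $n$ of closed spares. Below,
$u$ ranges over nodes of positive height and $v$ over the children of $u$. Thus
$\sum_vn_v=n_u+c_u$.

With $B(j,y)$ denoting a ball, we have
$\cost_r(j,F)=\int_0^\infty(r-|F\cap B(j,y)|)_+\,dy$. Consider the client at
$v$, whose parent $u$ has height $\ell$. For $2D^{\ell-1}\le y<D^\ell$, the
ball is the subtree of $v$, and the integrand changes by at least $-n_v$. For
$D^\ell\le y<2D^\ell$, the ball also contains $u$, and the integrand changes
from $0$ to $(c_u-n_v)_+$. For larger $y$ it was $0$. Smaller $y$ contribute
$o(1)$ after weighting. Up to $o(1)$, the cost therefore rises by at least
\begin{equation}\label{eq:change}
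qg_Ln+\sum_ug_u\sum_v\bigl[(c_u-n_v)_+-n_v\bigr].
\end{equation}
In $\sum_ug_u\sum_vn_v$, an opened facility counts $G_L$ and a facility closed
at $u$ counts $-(G_L-G_u)$. Hence
\begin{equation}\label{eq:telescope}
\sum_ug_u\sum_vn_v=G_Ln+\sum_uG_uc_u.
\end{equation}
Let $P_u=\sum_v\min(c_u,n_v)$, so that $\sum_v(c_u-n_v)_+=qc_u-P_u$.
By~\eqref{eq:G} and~\eqref{eq:telescope}, the quantity~\eqref{eq:change} is at
least
\[ \Bigl(g_Ln+\sum_ug_uc_u\Bigr)+\Bigl(\theta g_Ln-\sum_ug_u(P_u-\theta c_u)\Bigr). \]
The first bracket is at least $1$. We show that the second is non-negative.

Let $K=h+2$. Define $\phi(m)=m\log_hm$ for $m\ge1$, and $\phi(m)=Km$ for
$m\le0$. On the integers up to $t$, each increment of $\phi$ is at most
$\log_ht+1/\ln h\le K$. Let $X_u$ be the sum of $g_{u'}(P_{u'}-\theta c_{u'})$
over the nodes $u'$ of positive height in the subtree of $u$. We claim that
$X_u\le g_u\phi(n_u)$. At height $0$ both sides vanish. For $u$ of height
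$\ell\ge1$, induction gives
\[ X_u\le\sum_v\bigl[g_{\ell-1}\phi(n_v)+g_\ell\min(c_u,n_v)\bigr]-g_\ell\theta c_u. \]
Let $U\le t$ be the sum of the positive $n_v$, and let $-N$ be the sum of the
others.
\begin{itemize}
\item A child with $n_v\le0$ contributes $(Kg_{\ell-1}+g_\ell)n_v\le Kg_\ell n_v$,
because $K\le\sigma+1$.
\item A child with $0<n_v\le U/h$ contributes at most
$g_\ell n_v(\log_hn_v+1)\le g_\ell n_v\log_hU$.
\item There are fewer than $h$ other children, and each contributes at most
$g_\ell(n_v\log_hU+c_u)$.
\end{itemize}
Since $\theta-h=K$, we obtain
$X_u/g_\ell\le\phi(U)-K(N+c_u)\le\phi(U-N-c_u)=\phi(n_u)$. This proves the
claim. At the root it gives $X_u\le Kg_Ln\le\theta g_Ln$, as required.
\end{proof}

Up to $o(1)$, the solution $F$ costs
$\sum_{\ell=1}^Lg_\ell\,q^{L-\ell+1}(q-1)^{\ell-1}$, and $F^*$ costs
$qg_L(q-1)^L$. Their ratio tends to
\[ \frac1{q-1}\sum_{i=0}^{L-1}\zeta^i,\qquad\text{where }\zeta=\frac q{(q-1)\gamma}. \]
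Now $1-\zeta\le\frac1\sigma-\frac1{q-1}\le\frac{2h+3}{\sigma^2}\le\frac1{2L}$,
so the sum is at least $3L/4$. Also
$q-1\le\sqrt{7Lh}+2h+4\le6.7\sqrt{Lh}$. This proves the lower bound.

\begin{theorem}\label{thm:lower}
Let $L\ge h\ge2$ and $t\le h^h$. There is an instance on a tree metric, with
$L$ distinct requirements and $k\le(8L)^L$, in which a $t$-swap local optimum
costs at least $\frac19\sqrt{L/h}$ times the optimum.
\end{theorem}

We can increase $k$ freely by adding remote facilities to both solutions, each
with its own client of requirement $1$. So for any large $k$ we may take
$L=\Theta(\log k/\log\log k)$. If $t=k^{o(1)}$, then $h=o(L)$ suffices, and the
gap tends to infinity. If $t$ is fixed, then so is $h$. A $t$-swap local
optimum is also a single-swap local optimum, so Theorems~\ref{thm:upper}
and~\ref{thm:lower} match.

\begin{theorem}
Fix $t\ge1$. On instances with at most $L$ distinct requirements, none larger
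than $R\ge16$, the locality gap of $t$-swap local search is
$\Theta(\min\{\sqrt L,\sqrt{\log R/\log\log R}\})$. On all instances with
budget $k$, it is $\Theta(\sqrt{\log k/\log\log k})$.
\end{theorem}

\section{A Local Search with Constant Locality Gap}
\label{sec:repair}

We now run the single-swap search on $\Psi$. Up to scaling, $\Psi$ gives the
farthest connection of each client the weight $2/3$ and all its other
connections the weight $1$. This section does not depend on
Section~\ref{sec:tight}.

\subsection{A Set of Test Swaps}

We build a perfect matching as in Section~\ref{sec:matching}, with two kinds of
events.
\begin{itemize}
\item Each pair $(x,f)$ has an ordinary event at time $7d(x,f)$. If both are
unmatched, they are matched with weight $7$.
\item Suppose that $d(x,f)>0$, and that every facility ranked by $x$ before $f$
is within $d(x,f)/3$ of $x$. Then $x$ also has a \emph{claim} on $f$, at time
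$6d(x,f)$. The claim succeeds if $x$ and $f$ are unmatched and no other
unmatched member of $F^*$ is within $\frac45d(x,f)$ of $x$. In that case they
are matched with weight $6$.
\end{itemize}
The matched pairs are the \emph{main} swaps, and $\tau_f$ is again the time at
which $f$ is matched.

Say that $x$ \emph{passes} $f$ if it ranks $f$ before its partner $g$. In this
case the ordinary event of $(x,f)$ comes before the event that matches $x$.
(For a claim, this is because $7d(x,f)\le\frac73d(x,g)<6d(x,g)$.) Hence
\begin{equation}\label{eq:pass}
\tau_f\le7d(x,f)\quad\text{whenever $x$ passes $f$.}
\end{equation}
Call $x$ a \emph{runner-up} at $f$ if $x$ is matched by a claim, $x$ passes
$f$, and $5d(x,f)<\tau_f$.

\begin{fact}
Each $f\in F$ has at most one runner-up.
\end{fact}
\begin{proof}
Suppose that $x$ and $y$ are both runners-up, and that $x$ is matched first, to
$g$. By~\eqref{eq:pass},
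$d(x,y)\le d(x,f)+\tau_f/5\le\frac{12}5d(x,f)\le\frac45d(x,g)$. So $y$ would
have blocked the claim of $x$.
\end{proof}

If $f$ has a runner-up $x$, we add $(f,x)$ as an \emph{extra} test swap of
weight $0.4$. This swap is permitted, since members of $F\cap F^*$ are matched
to themselves by ordinary events. The test swaps that close a given $f$ now
satisfy
\begin{equation}\label{eq:totals}
\sum w\le7.4\qquad\text{and}\qquad\sum w\,d(f,x)\le1.08\,\tau_f,
\end{equation}
and the extra swap accounts for at most $0.08\,\tau_f$ of the second sum.

\paragraph{Intuition for the Claims.}
The new term in $\Psi$ gives a client a margin unless it is short of exactly
one facility, which is much farther away than its others. A claim lowers the
price of such a facility. It also lowers the weight of the claimant, and so
removes the margin at the facilities that the claimant passed earlier. The
extra swaps restore that margin, and each facility needs only one of them.

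\subsection{Bounding the Cost of a Local Optimum}

Fix a client $j$. Let $f_0$ be a farthest member of $T$, and let $T'=T-f_0$.
Let $\Gamma$ be the change in the term of $j$ in $\Psi$ caused by a swap
$(f,x)$. Applying Fact~\ref{fact:swap} to both $r$ and $r-1$, we get
\begin{align*}
\Gamma&\le\Delta+\tfrac12\min(o_x-a_f,\ a-a_f) &&\text{if } f\in T',\\
\Gamma&\le\Delta &&\text{if } f=f_0,\\
\Gamma&\le\min(0,o_x-a)+\tfrac12\min(0,o_x-a^-) &&\text{if } f\notin T.
\end{align*}

\begin{lemma}
For each client $j$, the test swaps satisfy $\sum w\Gamma\le24\,O_j-0.4\,A_j$.
\end{lemma}
\begin{proof}
For $f\in T$, let $\Lambda_f$ be the sum of $w\Gamma$ over the test swaps that
close $f$. Call $f\in T$ \emph{lost} if its partner is outside $S$. Call
$x\in S$ a \emph{helper} if its partner is outside $T$. If the main swap of a
helper $x$ has weight $w_x\in\{6,7\}$, then it contributes
\begin{equation}\label{eq:helper}
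H_x\le w_x\min(0,o_x-a)+3\min(0,o_x-a^-).
\end{equation}
Every swap not counted in some $\Lambda_f$ or $H_x$ has $\Gamma\le0$.

If $f\in T$ is matched to $x\in S$ with weight $w$, then
\[ \Lambda_f\le w(1.5\,o_x-a_f)+1.5\cdot0.08\,w(a_f+o_x)\le12o_x-a_f. \]
The lost facilities and the helpers are equal in number. It remains to pair
them, and to bound the rest of the sum by $24o_x-0.4a_f$ per pair $(f,x)$. We
write $o=o_x$ and $z=a-a_f$.

\medskip\noindent\emph{Pairs with $f\in T'$.}
If $x$ ranks some facility outside $T$ before $f$, then $a^+-a_f\le2o$ by
Lemma~\ref{lem:proj}. By~\eqref{eq:totals} and~\eqref{eq:helper},
\[ \Lambda_f+H_x\le7.4(2o+z/2)+3.7(o-a_f-z)=18.5\,o-3.7a_f. \]
Otherwise $x$ passes $f$, and $P=1.08\tau_f$ is at most $7.56(a_f+o)$. Then
$\Lambda_f\le P+\frac12\min(P,7.4z)\le\frac98P+\frac38\cdot7.4z$. Since
$a^-\ge a_f$, we also have $H_x\le6(o-a_f-z)+3(o-a_f)$. Together these give
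\begin{equation}\label{eq:surplus}
\Lambda_f+H_x\le18\,o-0.4a_f-3z.
\end{equation}
This finishes the proof unless $f_0$ is lost, so assume that it is.

\medskip\noindent\emph{The pair containing $f_0$.}
Suppose that the first $r$ facilities ranked by some helper $x$ do not form
$T$. We pair this $x$ with $f_0$. Lemma~\ref{lem:proj} gives
$\Lambda_{f_0}+H_x\le7.4\cdot2o+(o-a)$, which suffices.

So assume that every helper ranks $T$ first, and hence passes all of $T$. Pair
arbitrarily, and let $x$ be paired with $f_0$. If there is another pair, with
lost facility $f$, then it satisfies~\eqref{eq:surplus}. Since $a^-\ge a_f$,
\[ \Lambda_{f_0}+H_x\le7.56(a+o)+6(o-a)+3(o-a_f)=16.56\,o-1.44a+3(a-a_f). \]
The last term is cancelled by the term $-3z$ in~\eqref{eq:surplus}.

\medskip\noindent\emph{The case of a single pair.}
Now $f_0$ is the only lost facility and $x$ is the only helper, so $S-x$ is
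matched to $T'$. Let $b=d(x,f_0)$, so that $|b-a|\le o$. Let $\tau=\tau_{f_0}$,
which is at most $7b$, and put $N=\Lambda_{f_0}+w_x\min(0,o-a)$. If
$\tau\le\alpha b$, we have the following bounds.
\begin{itemize}
\item If $w_x=7$, then $N\le1.08\,\alpha(a+o)+7(o-a)$.
\item If $w_x=6$ and $\tau\le5b$, then $N\le5.4(a+o)+6(o-a)$.
\item If $w_x=6$ and $\tau>5b$, then $x$ is the runner-up at $f_0$. The extra
swap has $\Gamma\le o-a$, and so $N\le\alpha(a+o)+6.4(o-a)$.
\end{itemize}
If $\tau\le6b$, all three give $N\le14\,o-0.4a$, and we are done. So let
$\tau>6b$, which implies $b>0$. With $\alpha=7$ we get $N\le15\,o+0.6a$. It is
therefore enough to find a further contribution of at most $9o-a$.

If some member of $T'$ is farther than $b/3$ from $x$, then $a^-\ge b/3-o$. The
second term of~\eqref{eq:helper}, which $N$ does not include, is then at most
$6o-b\le7o-a$.

Otherwise $x$ has a claim on $f_0$ at time $6b$. Both are unmatched at that
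time, so the claim is blocked by an unmatched $y\ne x$ with
$d(x,y)\le\frac45b$. Thus
\[ o_y-a\le o+0.8(a+o)-a=1.8\,o-0.2a. \]
By~\eqref{eq:pass}, all of $T'$ is matched by time $7b/3$. So the partner of
$y$ is not in $T'$, and hence $y\notin S$. If this partner is outside $T$, the
main swap of $y$ has not been counted yet, and it contributes at most
$5(o_y-a)\le9o-a$. If the partner is $f_0$, we bound the pair directly:
\[ \Lambda_{f_0}+H_x\le7\cdot1.8\,o+0.56(a+o)+(o-a)\le15\,o-0.4a. \qedhere \]
\end{proof}

Summing over the clients, and using that no test swap lowers $\Psi$ at a local
optimum, we obtain the following.

\begin{theorem}
If no single swap lowers $\Psi(F)$, then $\ftm(F)\le60\,\ftm(F^*)$. Local
search on $\Psi$ is therefore a polynomial-time $(60+\varepsilon)$-approximation
for fault-tolerant $k$-median with arbitrary requirements.
\end{theorem}

\section{Other Powers of the Distance}
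\label{sec:powers}

For $p>0$, define $\ftm_p$ like $\ftm$, but with every connection length raised
to the power $p$. When all requirements are $1$, its $p$-th root is the
$\ell_p$-norm objective of~\cite{GT}. In the break-even example of the
introduction, the client now loses $(2^p-1)a^p$ and gains $a^p$. Which of these
is larger decides the behavior of local search.

\begin{theorem}
If $0<p<1$, every single-swap local optimum of $\ftm_p$ is within a factor
$(1+2^p)/(2-2^p)$ of the optimum. If $p>1$ and $t$ are fixed, the locality gap
of $t$-swap local search for $\ftm_p$ is $k^{\Omega(1)}$.
\end{theorem}
\begin{proof}
For $p<1$, use the matching of Section~\ref{sec:matching} with all weights
equal to $1$. An inner swap contributes at most $o_x^p-a_f^p$. Pair a harmful
swap $(f,x')$ with a helpful swap $(g,x)$. The helpful one contributes at most
$o_x^p-a_f^p$. If $x$ ranks $g$ before $f$, the harmful one contributes at most
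$(a_f+2o_x)^p-a_f^p\le2^po_x^p$. Otherwise $d(f,x')\le a_f+o_x$, and it
contributes at most $(2a_f+o_x)^p-a_f^p\le(2^p-1)a_f^p+o_x^p$. So every inner
swap and every pair contributes at most $(1+2^p)o_x^p-(2-2^p)a_f^p$, and
summing gives the first claim.

For $p>1$, choose an integer $q$ with $(2^p-1)(q-t)\ge q+2$. Use the tree of
Section~\ref{sec:lower} with this $q$, any height $L$, and $\gamma=1+1/q$, so
that $G_\ell\le(q+1)g_\ell$. Give the clients at height $\ell-1$ the weight
$g_\ell/D^{p\ell}$, and the spare clients the weight $(q+2)g_L/D^{p(L+1)}$,
rounded to nearby rationals. Integrating against $py^{p-1}dy$, the
bound~\eqref{eq:change} becomes
\[ (q+2)g_Ln+\sum_ug_u\sum_v\bigl[(2^p-1)(c_u-n_v)_+-n_v\bigr]. \]
At least $q-t$ children of each node have $n_v\le0$. By~\eqref{eq:telescope},
the bound is at least $g_Ln+\sum_ug_uc_u\ge1$, so $F$ is a local optimum for
large $D$. The clients at height $0$ pay $g_1q^L$ in $F$, while $F^*$ costs
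$(q+2)g_L(q-1)^L+o(1)$. The ratio is at least
$\frac1{q+2}\bigl(\frac{q^2}{q^2-1}\bigr)^L$. This is $k^{\Omega(1)}$, since
$k=q^L$ and $q$ is fixed.
\end{proof}

\end{document}
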